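\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\bip}{bip}

\title{On the graphs that can replace the necklace in the Bessis-Moussa-Villani theorem and in a question of Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of $\trace((A+tB)^m)$ are sums over labeled cycles. We replace the cycle by an arbitrary connected graph and prove that the even coefficients stay non-negative for all symmetric $A$ and $B$ exactly when the graph is a cycle or a star with an even number of edges. We also determine the connected graphs that satisfy the Bessis-Moussa-Villani statement and its Lieb-Seiringer form.
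\end{abstract}

\section{Introduction}

The Bessis-Moussa-Villani conjecture (see~\cite{BMV}) dates from 1975 and arose in quantum statistical mechanics. For real matrices, which we use throughout, it reads as follows:
\begin{statement}\label{st:bmv}
If $A$ is symmetric and $B$ is positive semidefinite, then $t\mapsto\trace(\exp(A-tB))$ is the Laplace transform of a positive measure on $[0,\infty)$.
\end{statement}
The conjecture is now a theorem of Stahl (see~\cite{Stahl}). Lieb and Seiringer (see~\cite{LS}) had earlier recast it in polynomial form:
\begin{statement}\label{st:ls}
If $A$ and $B$ are positive semidefinite, then every coefficient of $\trace((A+tB)^m)$ is non-negative.
\end{statement}
In~\cite{CDTA}, Collins, Dykema, and Torres-Ayala asked whether positivity of the matrices can be traded for parity of the exponents:
\begin{statement}\label{st:cdta}
If $A$ and $B$ are symmetric and $m$ is even, then every even power of $t$ has a non-negative coefficient in $\trace((A+tB)^m)$.
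\end{statement}
Kim, Miller, and Zinnel (see~\cite{KMZ}) wrote the coefficient of $t^r$ as a sum over labeled $m$-cycles, which they call necklaces. They gave sum of squares certificates for $(m,r)=(4,2)$, and for $(m,r)=(8,4)$ with $A$ diagonal of size at most $5$. Green and Kim (see~\cite{GK}) treated $(m,r)=(6,2)$. Statement~\ref{st:cdta} is now known in full, by comparing coefficients in the case $p=m$ of the following result.
\begin{theorem}[Hein\"avaara, \cite{Heinavaara}]\label{th:hein}
For Hermitian matrices $A$ and $B$, there is a positive measure $\mu$ on $\mathbb R^2$ such that $\trace|xA+yB|^p=p(p+1)\int|ax+by|^p\,d\mu(a,b)$ for all real $x,y$ and all $p>0$.
\end{theorem}

Recent work has replaced matrices by operators (see~\cite{PRT}) and has examined the traces of individual words (see~\cite{GW}). The necklaces of~\cite{KMZ} suggest another direction, since the labeling that defines them makes sense on any graph.
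\begin{question}\label{q:main}
Which connected graphs can replace the cycle in Statements~\ref{st:bmv}, \ref{st:ls}, and~\ref{st:cdta}?
\end{question}

For Statement~\ref{st:cdta}, the first two even coefficients have been studied in graph limit theory. Non-negativity of the coefficient of $t^0$ defines the positive graphs of~\cite{Positive}. Non-negativity of the coefficient of $t^2$ is convexity, and it describes the seminorming graphs of Hatami (see~\cite{Hatami}, and~\cite{LeeSchuelke} for the link with convexity). There are many seminorming graphs, including large families built from reflection groups by Conlon and Lee (see~\cite{ConlonLee}). Hatami showed that the norm given by a connected one with $m$ edges has the moduli of convexity and smoothness of $L_m$, up to constants (see also~\cite{GHL}). One might therefore expect all of these graphs to satisfy Statement~\ref{st:cdta}. We know of no earlier work on this question for the higher even coefficients.

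We answer Question~\ref{q:main} for all three statements. Apart from cycles, the only examples are the even stars for Statement~\ref{st:cdta} and the single edge for Statement~\ref{st:ls}.

\section{Background and Summary of Results}

Graphs are finite and simple, and have at least one edge. Multigraphs may have parallel edges but no loops. Let $H=(V,E)$ have $m$ edges, and write $[n]=\{1,\dots,n\}$. Given an $n\times n$ symmetric matrix $W_e$ for each edge $e$, let
\[
\hom(H,(W_e))=\sum_{\phi:V\to[n]}\ \prod_{e=uv\in E}(W_e)_{\phi(u),\phi(v)}.
\]
We write $\hom(H,W)$ when every $W_e$ equals $W$. For the $m$-cycle, $\hom(C_m,W)=\trace(W^m)$. The coefficient of $t^r$ in $\hom(H,A+tB)$ is
\begin{equation}\label{eq:cr}
c_r(H;A,B)=\sum_{\substack{F\subseteq E\\|F|=r}}\ \sum_{\phi:V\to[n]}\ \prod_{uv\in E\setminus F}a_{\phi(u),\phi(v)}\prod_{uv\in F}b_{\phi(u),\phi(v)}.
\end{equation}
When $H=C_m$, the pairs $(F,\phi)$ are the $(m,r,n)$-necklaces of~\cite{KMZ}, with the roles of vertices and edges exchanged. We call $H$ \emph{$r$-positive} if $c_r(H;A,B)\ge0$ for all $n$ and all $n\times n$ symmetric matrices $A$ and $B$.

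Our first result, proved in Section~\ref{sec:descent}, descends from any one intermediate coefficient to the second.
\begin{theorem}\label{th:descent}
Let $H$ be a graph with $m$ edges which is $r$-positive for some $0<r<m$. Then $\hom(H,W)\ge0$ for all symmetric $W$, and
\begin{equation}\label{eq:holder}
|\hom(H,(W_e))|^m\le\prod_{e\in E}\hom(H,W_e)
\end{equation}
for all symmetric $W_e$. Consequently $H$ is seminorming, meaning that $\hom(H,\cdot)^{1/m}$ is a seminorm, and $H$ is $2$-positive.
\end{theorem}

Our main result, proved in Section~\ref{sec:main}, concerns Statement~\ref{st:cdta}.
\begin{theorem}\label{th:main}
A connected graph $H$ with $m$ edges is $r$-positive for every even $r$ if and only if $m$ is even and $H$ is the cycle $C_m$ or the star $K_{1,m}$. Moreover, every other connected graph with $m$ even fails to be $r$-positive for some even $r\in\{2,6,\Delta,m/2\}$, where $\Delta$ is its maximum degree.
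\end{theorem}

The other two statements are treated in Section~\ref{sec:psd}.
\begin{theorem}\label{th:psd}
Let $H$ be a connected graph.
\begin{enumerate}
\item[(a)] Every coefficient of $\hom(H,A+tB)$ is non-negative for all positive semidefinite $A$ and $B$ if and only if $H$ is a cycle or a single edge.
\item[(b)] The function $t\mapsto\hom(H,\exp(A-tB))$ is the Laplace transform of a positive measure on $[0,\infty)$ for all symmetric $A$ and positive semidefinite $B$ if and only if $H$ is a cycle.
\end{enumerate}
\end{theorem}

It will be convenient to give the indices positive weights $\omega_1,\dots,\omega_n$, multiplying the term of $\phi$ by $\prod_{u\in V}\omega_{\phi(u)}$. Integer weights amount to repeating the $i$th row and column $\omega_i$ times, which preserves rank and positive semidefiniteness. The inequalities $c_r\ge0$ and~\eqref{eq:holder} are homogeneous and continuous in $\omega$. Hence a weighted counterexample to either one yields an unweighted counterexample. We write $J_n$ for the $n\times n$ matrix of $1$'s, and $\deg_F(u)$ for the number of edges of $F$ at $u$.

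\section{Proof of Theorem~\ref{th:descent}}\label{sec:descent}

In Section~\ref{sec:weak}, we obtain a triangle inequality with a constant that does not depend on $n$. In Section~\ref{sec:tensor}, we remove the constant.

\subsection{Proof of a weak triangle inequality}\label{sec:weak}

Fix $0<r<m$. Let $\mathcal K$ be the set of real binary forms $f$ of degree $m$ such that the coefficient of $t^r$ in $f(P+tQ)$ is non-negative for all $P,Q\in\mathbb R^2$. This is a closed cone, preserved by linear substitutions. Taking $P=Q$ shows that its members are non-negative.

\begin{lemma}\label{lem:weak}
There is a constant $C\ge1$ such that $f(1,1)\le C\,(f(1,0)+f(0,1))$ for all $f\in\mathcal K$.
\end{lemma}
\begin{proof}
The unit sphere of $\mathcal K$ is compact, so it suffices to show that no non-zero $f\in\mathcal K$ has $f(1,0)=f(0,1)=0$. Suppose that $f$ does, and let $cx^{m-j}y^j$ be its non-zero term with $j$ smallest. Then $0<j<m$. This term is the limit of $\varepsilon^{-j}f(x,\varepsilon y)$ as $\varepsilon\to0^+$, so it lies in $\mathcal K$. Taking $P=(s+1,s-1)$ and $Q=(1,1)$, we see that $p(s)=c(s+1)^{m-j}(s-1)^j$ satisfies $p^{(r)}\ge0$ on $\mathbb R$.

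If a real-rooted polynomial has at least two distinct roots, then Rolle's theorem and a count of multiplicities show that its derivative is real-rooted and has a simple root. If that derivative has degree at least $2$, it again has two distinct roots. By induction, $p^{(r)}$ has a simple real root. It therefore changes sign, a contradiction.
\end{proof}

\subsection{Proof of~\eqref{eq:holder}}\label{sec:tensor}

If $H$ is $r$-positive, then $\hom(H,xA+yB)$ lies in $\mathcal K$. So $\hom(H,\cdot)$ is non-negative, and for matrices of every size,
\[
\hom(H,A+B)\le C\,(\hom(H,A)+\hom(H,B)).
\]
We now use the tensor power argument by which Hatami derived~\eqref{eq:holder} from the exact triangle inequality (see Theorem~2.8 in~\cite{Hatami}). Suppose that $\hom(H,W_e)\le1$ for every $e$, and let $W=\sum_e W_e^{\otimes 2k}$. Since $\hom$ is multilinear in the edges and multiplicative on tensor products,
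\[
\hom(H,(W_e))^{2k}\le\sum_{\gamma:E\to E}\hom(H,(W_{\gamma(e)}))^{2k}=\hom(H,W)\le C^m\sum_e\hom(H,W_e)^{2k}\le mC^m.
\]
Letting $k\to\infty$ gives $|\hom(H,(W_e))|\le1$. For general $W_e$, apply this to $W_e/(\hom(H,W_e)+\delta)^{1/m}$ and let $\delta\to0^+$. This proves~\eqref{eq:holder}.

Expanding $\hom(H,A+B)$ and applying~\eqref{eq:holder} to each term gives the triangle inequality for $\hom(H,\cdot)^{1/m}$. Thus $\hom(H,\cdot)$ is convex, and $H$ is $2$-positive. This proves Theorem~\ref{th:descent}.

\section{Some remarks}\label{sec:remarks}

Inequality~\eqref{eq:holder} restricts the shape of $H$. The restrictions below are known for seminorming graphs (see~\cite{Hatami,GHL} and Chapter~14 of~\cite{Lovasz}). We include short proofs in our symmetric setting.

\begin{lemma}\label{lem:shape}
Let $H$ be a connected graph which satisfies~\eqref{eq:holder} and is not a star. Then:
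\begin{enumerate}
\item[(a)] $H$ is bipartite and all of its degrees are even.
\item[(b)] Vertices on the same side have the same degree.
\item[(c)] If $H$ contains $K_{2,3}$, then $3(|V|-1)\le2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $J_2-I_2$ on one edge and $J_2$ on the others. The left side of~\eqref{eq:holder} is positive, so $\hom(H,J_2-I_2)\ne0$ and $H$ is bipartite. Since $H$ is not a star, some edge has both ends of degree at least $2$. Put $Z=2I_2-J_2$ on that edge and $\operatorname{diag}(1,0)$ on the others. The left side of~\eqref{eq:holder} is $1$, so $\hom(H,Z)=\prod_u(1+(-1)^{\deg u})$ is non-zero.

(b) Let the sides be $X$ and $Y$, with $|X|\le|Y|$. Use indices $1,2,3$ with weights $\varepsilon,1,\nu$. Let $U$ be the adjacency matrix of the edge $\{1,3\}$, and $U'$ that of the two edges $\{1,3\}$ and $\{2,3\}$. Then
\[
\hom(H,U)=\varepsilon^{|X|}\nu^{|Y|}+\varepsilon^{|Y|}\nu^{|X|},
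\]
and $\hom(H,U')$ is the same expression with $1+\varepsilon$ in place of $\varepsilon$. Fix a vertex $u$. Put $U$ on the edges at $u$ and $U'$ on the others. We bound $\hom(H,(W_e))$ from below by the term that sends $u$ to $1$, the rest of its side to $2$, and the other side to $3$.

With $\nu=1$ and $\varepsilon\to0$, inequality~\eqref{eq:holder} gives $\varepsilon^m=O(\varepsilon^{|X|\deg u})$. So every degree is at most $m/|X|$, the average degree in $X$. This proves the claim for $X$, and also for $Y$ if $|X|=|Y|$. If $|X|<|Y|$ and $u\in Y$, divide~\eqref{eq:holder} by $\nu^{m|X|}$ and let $\nu\to0$ first. This gives $\varepsilon^m=O(\varepsilon^{|Y|\deg u})$, so $\deg u\le m/|Y|$, which proves the claim for $Y$.

(c) Put $I_2$ on the six edges of $K_{2,3}$ and $J_2$ on the others. Comparing powers of $2$ in~\eqref{eq:holder} gives $m(|V|-4)\le6+(m-6)|V|$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

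Even cycles have the stated property by Theorem~\ref{th:hein}. Even stars have it because $\hom(K_{1,m},A+tB)=\sum_i(\alpha_i+t\beta_i)^m$, where $\alpha_i$ and $\beta_i$ are the row sums of $A$ and $B$. If $m$ is odd, then $\hom(H,-J_1)=-1$, so $H$ is not $0$-positive.

Now let $m$ be even, and let $H$ be neither a cycle nor a star. Then $m\ge4$. We may assume that $H$ is $2$-positive, so Theorem~\ref{th:descent} and Lemma~\ref{lem:shape} apply. Let $X$ and $Y$ be the sides of $H$, with even degrees $d\ge d'$ respectively, and let $v=|X|$. Then $m=dv$, $v\ge2$, and $d=\Delta\ge4$. After a definition and an example, we treat the cases $d\ge6$, $(d,d')=(4,4)$, and $(d,d')=(4,2)$.

\subsection{Definitions of relevant matrices}\label{sec:bip}

For a $p\times q$ matrix $M$, let
\[
\bip(H,M)=\sum_{\phi:X\to[p]}\ \sum_{\psi:Y\to[q]}\ \prod_{\substack{xy\in E\\ x\in X}}M_{\phi(x),\psi(y)}
\qquad\text{and}\qquad
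\widehat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.
\]
Give the first $p$ indices weight $1$ and the last $q$ indices weight $\nu$. Since $H$ is connected,
\begin{equation}\label{eq:bip}
\hom(H,\widehat M)=\nu^{|Y|}\bip(H,M)+\nu^{|X|}\bip(H,M^T).
\end{equation}
If $d>d'$, then $|Y|>|X|$ and we may let $\nu\to\infty$. In that case, a negative coefficient of $t^r$ in some $\bip(H,M_0+tM_1)$ shows that $H$ is not $r$-positive.

\subsection{An example with $(m,r)=(8,4)$}\label{sec:example}

Let $H=K_{2,4}$ and
\[
M=\begin{pmatrix}1&t\\ (1+t)/\sqrt2&(1-t)/\sqrt2\end{pmatrix}.
\]
Then
\[
\bip(H,M)=\sum_{i,j}(MM^T)_{ij}^4=2(1+t^2)^4+\tfrac12(1+2t-t^2)^4.
\]
The coefficient of $t^4$ is $12-13=-1$. So $K_{2,4}$ is not $4$-positive.

\subsection{Proof of negativity when $d\ge6$}

\begin{lemma}\label{lem:power}
For even $d\ge6$ and every integer $v\ge2$, there are $\varepsilon,\sigma>0$ such that the coefficient of $t^d$ in $\big(\varepsilon(1+t)^d+(1-\sigma t)^d\big)^v$ is negative.
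\end{lemma}
\begin{proof}
Let
\[
N=d(v-1),\qquad K=\binom{2d}{d},\qquad \sigma=\frac{2}{dN},\qquad \varepsilon=\frac1{4vK}.
\]
The coefficient is $T=\sum_{j=0}^v\binom vj\varepsilon^jT_j$, where
\[
T_j=\sum_{i=0}^d(-1)^ia_{j,i}
\qquad\text{and}\qquad
a_{j,i}=\binom{dj}{d-i}\binom{d(v-j)}{i}\sigma^i.
\]
For $j\ge1$, comparing consecutive binomial coefficients gives
\begin{equation}\label{eq:ratio}
a_{j,i+1}\le\frac{2\,a_{j,i}}{(d(j-1)+i+1)(i+1)}.
\end{equation}

\emph{The terms $j\ge2$.} By~\eqref{eq:ratio}, the $a_{j,i}$ decrease in $i$, so $T_j\le\binom{dj}{d}$. For $l\ge1$ we have
\[
\binom{d(l+1)}{d}\Big/\binom{dl}{d}=\prod_{i=1}^d\Big(1+\frac{d}{d(l-1)+i}\Big)\le K.
\]
Hence $T_j\le K^{j-1}$.

\emph{The term $j=1$.} Put $a=(1-1/d)(1-1/N)$. Then $a_{1,0}=1$, $a_{1,1}=2$, $a_{1,2}=a$, and
\[
a_{1,3}=\tfrac29\,a\,(1-2/d)(1-2/N)\ge\tfrac29\,a(2a-1).
\]
By~\eqref{eq:ratio}, the terms decrease from $i=1$ onward, and $a_{1,4}\le a_{1,3}/8$. Truncating the alternating sum after $i=4$ gives
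\[
T_1\le-1+a-\tfrac7{36}\,a(2a-1)\le-\tfrac7{36},
\]
because the middle expression is increasing for $a\le1$.

\emph{The term $j=0$.} We have $T_0=\frac{(2/d)^d}{d!}\prod_{i=1}^d(1+i/N)$, which decreases as $v$ grows. Thus:
\begin{itemize}
\item If $d\ge8$, then $KT_0\le K^2(2/d^2)^d\le(32/d^2)^d\le2^{-8}<0.008$.
\item If $d=6$ and $v\ge3$, then $KT_0\le924\cdot18564/36^6<0.008$.
\item If $d=6$ and $v=2$, then $KT_0=924^2/18^6<0.026$.
\end{itemize}

Finally, $\binom vj\le(1-1/v)v^j/j!$ for $j\ge2$. Therefore
\[
KT\le KT_0-\tfrac7{144}+\big(1-\tfrac1v\big)\big(e^{1/4}-\tfrac54\big)<KT_0-0.048+0.035\big(1-\tfrac1v\big),
\]
which is negative in each of the three cases.
\end{proof}

Let $M$ be the column with entries $\varepsilon^{1/d}(1+t)$ and $1-\sigma t$. Then $\bip(H,M)$ is the polynomial in Lemma~\ref{lem:power}. If $d=d'$, then $\bip(H,M^T)$ is the same polynomial. Whether $d=d'$ or $d>d'$, equation~\eqref{eq:bip} shows that $H$ is not $d$-positive.

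\subsection{Proof of negativity when $d=d'=4$}

Here $|V|=2v$ and $m=4v$. Call $F\subseteq E$ \emph{even} if $\deg_F(u)$ is even for every vertex $u$. Let $\zeta=(1,\mathrm i)^T$ and $z=e^{\mathrm i\theta}(1+\mathrm it)$, with $t$ and $\theta$ real. Define real symmetric $2\times2$ matrices by
\[
A_\theta+tB_\theta=z\,\zeta\zeta^T+\bar z\,\bar\zeta\bar\zeta^T.
\]
Expand $\hom$ according to the set $F$ of edges that receive the first summand. A vertex with $\deg_F(u)=k$ contributes the factor $1+\mathrm i^k(-\mathrm i)^{4-k}=1+(-1)^k$. Hence
\[
2^{-|V|}\hom(H,A_\theta+tB_\theta)=\sum_{F\text{ even}}e^{\mathrm i\theta(2|F|-m)}(1+\mathrm it)^{|F|}(1-\mathrm it)^{m-|F|}.
\]
Average over the $m$ angles $\theta\in[0,2\pi)$ with $e^{\mathrm im\theta}=-(-1)^v$. Only the sets with $|F|\in\{0,m/2,m\}$ survive, and both $\emptyset$ and $E$ are even. If $R$ is the number of even sets of size $m/2$, the average is
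\[
R\,(1+t^2)^{2v}-(-1)^v\big((1+\mathrm it)^{4v}+(1-\mathrm it)^{4v}\big).
\]
Its coefficient of $t^{2v}$ is
\begin{equation}\label{eq:middle}
R\binom{2v}{v}-2\binom{4v}{2v}.
\end{equation}

To bound $R$, fix a spanning tree. Each subset of the $2v+1$ edges outside the tree extends, by tree edges, to exactly one even set. So there are $2\cdot4^v$ even sets. The edges outside the tree outnumber the vertices, so they contain a cycle $D$. Its length $\ell$ is even and at least $4$. The proportion of even sets with $|F\cap D|=\ell/2$ is therefore $\beta=2^{-\ell}\binom{\ell}{\ell/2}\le3/8$. The other even sets fall into pairs $\{F,F\triangle D\}$ whose two members have different sizes. Thus
\[
R\le\Big(\beta+\frac{1-\beta}2\Big)\cdot2\cdot4^v\le\frac{11}{16}\cdot2\cdot4^v.
\]
The sequence $\sqrt j\,4^{-j}\binom{2j}{j}$ is increasing, so $\binom{4v}{2v}>\frac{4^v}{\sqrt2}\binom{2v}{v}$. Since $11/16<1/\sqrt2$, expression~\eqref{eq:middle} is negative. So $c_{2v}(H;A_\theta,B_\theta)<0$ for one of the angles, and $H$ is not $(m/2)$-positive.

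\subsection{Proof of negativity when $d=4$ and $d'=2$}

\begin{lemma}\label{lem:claw}
Let $G$ be a multigraph with a vertex of degree at least $3$ and with no three parallel edges. Then there are real vectors $a$ and $b$ with $c_3(G;aa^T,bb^T)<0$.
\end{lemma}
\begin{proof}
Take $a=(1,1)^T$ and $b=(1,-\lambda)^T$, with weights $1$ and $\lambda^{-5/2}$. By~\eqref{eq:cr},
\[
c_3(G;aa^T,bb^T)=\sum_{|F|=3}\ \prod_u s_{\deg_F(u)},
\qquad\text{where } s_k=1+(-1)^k\lambda^{k-5/2}.
\]
As $\lambda\to\infty$, we have $s_0,s_1,s_2\to1$ and $s_3\to-\infty$. No term has two factors $s_3$, since that would require three parallel edges. At least one term has one such factor. So the sum tends to $-\infty$.
\end{proof}

Since $d'=2$, we may regard each vertex of $Y$ as an edge joining its two neighbors. This gives a $4$-regular multigraph $G$ on $X$, and $|V|=3v$. If $v=2$, then $H=K_{2,4}$, which fails at $r=4=\Delta$ by Section~\ref{sec:example}.

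Let $v\ge3$. Three parallel edges of $G$ would give a $K_{2,3}$ in $H$. Lemma~\ref{lem:shape}(c) would then give $9v-3\le8v$, so $v=3$. But in a $4$-regular multigraph on three vertices, every pair is joined by exactly two edges. So Lemma~\ref{lem:claw} applies to $G$. If $M$ has the two columns $a$ and $tb$, then
\[
\bip(H,M)=\hom(G,MM^T)=\hom(G,aa^T+t^2bb^T).
\]
The coefficient of $t^6$ is negative, so $H$ is not $6$-positive by Section~\ref{sec:bip}. All cases have been covered, and Theorem~\ref{th:main} is proved.

\section{Proof of Theorem~\ref{th:psd}}\label{sec:psd}

\subsection{Proof of part (a)}

Cycles have the property by Statement~\ref{st:ls}. The path with $m$ edges gives $\mathbf 1^T(A+tB)^m\mathbf 1$, where $\mathbf 1$ is the vector of $1$'s. For $m=1$, both coefficients are non-negative. For $m\ge2$, take $A=aa^T$ and $B=bb^T$ with $a=(1,0)^T$ and $b=(1,-m)^T$. The coefficient of $t$ is $2(1-m)+(m-2)=-m$. Every other connected graph has a vertex of degree at least $3$, and is excluded by Lemma~\ref{lem:claw}.

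\subsection{Proof of part (b)}

Since $\hom(C_m,\exp(A-tB))=\trace(\exp(mA-tmB))$, cycles have the property by Stahl's theorem. The converse is related to Froissart's observation that a single diagonal entry of $\exp(A-tB)$ need not be the Laplace transform of a positive measure (see~\cite{Moussa}).

Suppose that $H$ has the property and is not a cycle. Given symmetric $S$ and $T$, take $A=S$ and $B=cI-T$ with $c$ large. A Laplace transform $f$ of a positive measure satisfies $f(1)^2\le f(0)f(2)$. The factors $e^{-mct}$ cancel, so $P=\hom(H,\cdot)$ satisfies
\begin{equation}\label{eq:logconvex}
P(e^{S+T})^2\le P(e^S)\,P(e^{S+2T}).
\end{equation}
Let $U$ be an $n\times2$ matrix with orthonormal columns. For symmetric $2\times2$ matrices $S$,
\[
Ue^SU^T=\lim_{L\to\infty}\exp\big(USU^T-L(I-UU^T)\big).
\]
So the form $P_U(W)=\hom(H,UWU^T)$ satisfies~\eqref{eq:logconvex} on $2\times2$ matrices, and so does any limit of such forms. Note that $P_U(\psi\psi^T)=\prod_{u\in V}\sum_k(U\psi)_k^{\deg u}$.

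We claim that some such limit $P$ has the following property: for unit vectors $\psi\in\mathbb R^2$, we have $P(\psi\psi^T)=0$ exactly when $\psi_2=0$.
\begin{itemize}
\item If some degree is odd, take $P=P_U$, where $U\psi=(\psi_2+\psi_1,\ \psi_2-\psi_1)^T/\sqrt2$.
\item If all degrees are even, some degree is at least $4$. Let $U$ have the columns $(0,1,\dots,1)^T/\sqrt{n-1}$ and $(1,0,\dots,0)^T$. The coefficients of $P_U$ are fixed polynomials in the sums $\sum_kU_{k1}^{\,i}U_{k2}^{\,j}$ with $i+j\ge2$, and these sums converge as $n\to\infty$. For unit $\psi$, the limit satisfies $P(\psi\psi^T)=\prod_{\deg u\ge4}\psi_2^{\deg u}$.
\end{itemize}

Now let $M_\theta=\left(\begin{smallmatrix}0&\theta\\\theta&-1\end{smallmatrix}\right)$. Its largest eigenvalue $\lambda(\theta)$ is simple. If $\psi$ is a corresponding unit eigenvector, then as $L\to\infty$,
\[
P(e^{LM_\theta})=e^{mL\lambda(\theta)}\big(P(\psi\psi^T)+o(1)\big).
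\]
For $\theta\ne0$ we have $\psi_2\ne0$, so $P(\psi\psi^T)\ne0$. For $\theta=0$ we have $P(e^{LM_0})=P(\operatorname{diag}(1,e^{-L}))=O(e^{-L})$. Applying~\eqref{eq:logconvex} to $LM_0$, $LM_\theta$, and $LM_{2\theta}$ gives
\[
2m\lambda(\theta)\le-1+m\lambda(2\theta)\qquad(\theta\ne0).
\]
This is false for small $\theta$, since $\lambda(\theta)\to0$. Theorem~\ref{th:psd} is proved.

\section{Concluding remarks}

Theorem~\ref{th:main} gives a converse to Theorem~\ref{th:hein}. Let $H$ be connected with $m$ even. An identity $\hom(H,xA+yB)=\int(ax+by)^m\,d\mu$ with $\mu\ge0$ makes every even coefficient non-negative. So such an identity exists for all $A$ and $B$ only when $H$ is a cycle or a star. Every other connected norming graph has a plane that does not embed isometrically in $L_m$.

In the case $(m,r)=(8,4)$ studied in~\cite{CDTA,KMZ}, one coefficient already decides the matter. By Theorem~\ref{th:descent} and Lemma~\ref{lem:shape}, a connected $4$-positive graph with eight edges is $C_8$, $K_{1,8}$, or $K_{2,4}$, and Section~\ref{sec:example} excludes the last. We do not know whether, in general, $r$-positivity for a single $r$ with $4\le r\le m-4$ forces a connected graph to be a cycle or a star.

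We have not fully classified the disconnected graphs that are $r$-positive for all even $r$, but only two families remain. Let $H$ be such a graph, with $k\ge2$ components and no isolated vertices. The components of a seminorming graph without isolated vertices are isomorphic (see Theorem~1.2 in~\cite{GHL}). So by Theorem~\ref{th:descent}, or trivially if $m=2$, the graph $H$ consists of $k$ copies of a connected graph $H_0$ with $m_0$ edges. Letting $\varepsilon\to0^+$ in
\[
\hom(H,J_1\oplus\varepsilon W)=\big(1+\varepsilon^{m_0}\hom(H_0,W)\big)^k
\]
shows that $H_0$ is $r$-positive for all even $r\ge2$. If $m_0\ge3$, then Theorems~\ref{th:descent} and~\ref{th:main} make $H_0$ an even cycle or an even star. Lemma~\ref{lem:power}, applied to diagonal $2\times2$ matrices, excludes $m_0\ge6$. Hence $H_0$ is $K_2$, $K_{1,2}$, $K_{1,4}$, or $C_4$.

Copies of $K_2$ give $(\alpha+\beta t)^k$, and they have the property exactly when $k$ is even. Copies of $K_{1,2}$ give $((\alpha+\beta t)^2+\gamma^2t^2)^k$, and they always have it. By Theorem~\ref{th:hein} and the formula for stars, the last two families are both equivalent to the following question, which we leave open.
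\begin{question}
If $g(t)$ is a sum of fourth powers of real polynomials of degree at most $1$, does every even power of $t$ have a non-negative coefficient in $g(t)^k$, for every $k$?
\end{question}

\end{document}
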